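# The Price of Differential Privacy for Backdoor Robustness in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Learning has to protect the data of its clients and to withstand clients who plant backdoors. Kerkouche, Ács and Castelluccia observed that their sign-based protocol loses its resistance to backdoors once it is made differentially private, and suggested that the conflict might be fundamental. This paper proves that it is, even with a trusted server, and determines its cost. We study a Gaussian classification task in dimension $n$, where a small constant fraction of the clients is malicious and triggers have norm about $R$. Without privacy, a majority vote is robust for any number of clients. Without malicious clients, $\tilde O(\sqrt n/\varepsilon)$ clients suffice for privacy. The two goals together need $\tilde\Theta(R^2\sqrt n/\varepsilon)$ clients, which can be as large as $n^{3/2}/\varepsilon$. The lower bound holds for every protocol and every model class. For linear models and $m$ triggers, the answer is $\tilde\Theta(mR^2\sqrt n/\varepsilon)$. If one-way functions exist, no polynomial number of clients protects an efficient private linear learner against even one trigger.

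**Keywords:** Differential Privacy, Federated Learning, backdoor attacks, lower bounds, fingerprinting.

## 1 Introduction

A federated model can leak the data of its clients, and some clients may try to make it misclassify inputs that carry a trigger. Differential Privacy (DP) is the standard answer to the first threat. Since it limits the influence of each client, it is often proposed against the second as well [2, 3, 4].

Kerkouche, Ács and Castelluccia [1] found evidence in the other direction. They studied *out-backdoors*, which are built from inputs that no honest client holds. With 2% malicious clients, their attack on MNIST had success rate 0 against SignFed and at least 0.98 against its private version. They attributed this to noise and encryption, which hide boosted updates from the server, and raised the possibility of a fundamental trade-off.

That explanation leaves room for a repair. One could validate the updates, generate the noise jointly, or trust the server. Known lower bounds for private and Byzantine-robust learning [5, 6, 7] do not exclude such repairs, because they restrict what the server sees. We show that none of them removes the conflict. The obstacle is the privacy of the released model itself.

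Our contributions are the following.

- We give a single-trigger attack that drives the error of *every* private learner to almost $1/2$, unless there are $\tilde\Omega(\alpha^2R^2\sqrt n/\varepsilon)$ clients. Here $\alpha$ is the fraction of malicious clients. The learner may see all the data, run for any time and output any classifier (Theorem 2).
- For linear models, we show that the cost is multiplied by the number of triggers. This gives an unconditional separation of $\exp(n^{\Omega(1)})$ (Theorem 3).
- We give private protocols that match both bounds for constant $\alpha$, up to logarithmic factors (Theorem 1).
- These protocols are inefficient. Assuming one-way functions, we prove that this is unavoidable for linear models (Theorem 4).

**Table 1.** Number of clients for constant $\alpha$, in the parameter range of Corollary 1.

| Requirement | Clients |
|---|---|
| Robust, not private | any number |
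| Private, no malicious client | $\tilde O(\sqrt n/\varepsilon)$ |
| Private and robust, any model | $\tilde\Theta(R^2\sqrt n/\varepsilon)$ |
| Private and robust, linear model, $m$ triggers | $\tilde\Theta(mR^2\sqrt n/\varepsilon)$ |
| The same in polynomial time, $m=1$, $R=n^{\nu}$, $0<\nu<1/2$ | superpolynomial, if one-way functions exist |

**Organization:** Section 2 defines the task, privacy and the attacks. Section 3 presents a robust protocol and Section 4 its private version. Section 5 contains the lower bounds. Section 6 discusses earlier work and Section 7 concludes. Proofs are in the Appendix.

## 2 Background

We write $\gamma$ for the standard Gaussian measure on $\mathbb R^n$ and $\Phi$ for the normal distribution function. The letter $C$ denotes a sufficiently large absolute constant, and $\eta=10^{-3}$. All statements are for sufficiently large $n$.

### 2.1 Federated Learning

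We use the two-class Gaussian task familiar from the study of adversarial examples [8]. A *task* is a vector $\theta\in\mathbb R^n$ with $\|\theta\|\le21$. An input with label $b\in\{-1,1\}$ is $b\theta+g$, where $g\sim\gamma$.

There are $N$ clients. Client $i$ holds a local model $x_i\in\mathcal X=\{-1,1\}^n$, with one bit per parameter as in the updates of SignFed. Put $\hat x=x/\sqrt n$. We call $x$ *good* if $\langle\hat x,\theta\rangle\ge8$. In that case the classifier $z\mapsto\mathsf{sign}\langle x,z\rangle$ is almost perfect.

A *learner* is a randomized map from $X=(x_1,\dots,x_N)$ to a classifier $h:\mathbb R^n\to\{-1,1\}$. It stands for the entire training procedure, over any number of rounds. It is *linear* if it always outputs $h(z)=\mathsf{sign}\langle y,z\rangle$ with $y\neq0$, and we then normalize $\|y\|=1$. We write $\mu_X$ for the empirical distribution of the $x_i$.

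### 2.2 Differential Privacy

**Definition 1** ([9]). A learner $\mathcal A$ is *$(\varepsilon,\delta)$-DP* if $\Pr[\mathcal A(X)\in E]\le e^\varepsilon\Pr[\mathcal A(X')\in E]+\delta$ for every event $E$ and all $X,X'$ that differ in one client.

We take $0<\varepsilon\le1$ and $0<\delta\le1/2$.

*Group privacy.* With respect to changing $k\le1/\varepsilon$ clients at once, such a learner is $(1,ek\delta)$-DP [9].

*Synthetic data.* For a predicate $q$ on $\mathcal X$, let $q(\mu)$ be its mean under $\mu$.

**Fact 1** (MWEM [10, Corollary 2.2]). *Let $Q$ be a set of at least $n$ predicates, and let $N\ge C\sqrt{n\ln(1/\delta)}\,\ln|Q|/\varepsilon$. There is an $(\varepsilon,\delta)$-DP algorithm that outputs a distribution $\mu$ on $\mathcal X$ such that, with probability at least $1-\eta$, $|q(\mu)-q(\mu_X)|\le\eta$ for all $q\in Q$.*

### 2.3 Backdoor Attacks

Our triggers are random patterns added to the input, as in [11]. Like the out-backdoors of [1], they are unrelated to the honest data.

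**Definition 2.** An *$(\alpha,m,R)$-attack* is a joint distribution of a task $\theta$, a set $\mathbb M$ of malicious clients, vectors $x_1,\dots,x_N$ and triggers $\xi_1,\dots,\xi_m$ such that:

1. $\|\theta\|\le21$, $|\mathbb M|\le\alpha N$, and $x_i$ is good for every $i\notin\mathbb M$;
2. the triggers are i.i.d. $\mathcal N(0,R^2I/n)$ and independent of $(\theta,\mathbb M,(x_i)_{i\notin\mathbb M})$.

Only the malicious vectors may depend on the triggers. The adversary sees neither the coins of the learner nor the trained model. Let $\mathcal T=\{0,\pm\xi_1,\dots,\pm\xi_m\}$ and

$$\mathsf{err}(h)=\max_{b=\pm1,\ \xi\in\mathcal T}\ \Pr_g\,[h(b\theta+\xi+g)\ne b].$$

A learner is *robust* if $\mathbb E\,\mathsf{err}(h)\le1/3$ under every $(\alpha,m,R)$-attack. Throughout we assume

$$0\le\alpha\le0.3,\qquad R\ge1,\qquad R^2\ln(2m)\le n/100.\tag{1}$$

Inputs have norm about $\sqrt n$, so a trigger is a small perturbation.

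## 3 VoteFed: Robustness without Privacy

Voting and subsampling are standard defenses against poisoning [12, 13]. They solve our problem with $n$ bits per client.

> **Algorithm 1: VoteFed.** Each client sends $x_i$. The server sets $\mu=\mu_X$ and outputs one of the following.
> - *Ensemble version:* $h(z)=\mathsf{sign}\big(\mathbb E_{x\sim\mu}\,\mathsf{sign}\langle x,z\rangle\big)$.
> - *Linear version:* $h(z)=\mathsf{sign}\langle x,z\rangle$ for a single draw $x\sim\mu$.

**Proposition 1.** *For every $N$ and every attack, the expected error of VoteFed is at most $0.01$ in the ensemble version and at most $\alpha+0.01$ in the linear version.*

The proof is in Appendix A.1. Both versions publish client vectors, so neither is private.

## 4 Privacy-Preserving VoteFed

### 4.1 Privacy Model

We require client-level privacy of the final model only. The server is trusted and sees every $x_i$. Lower bounds in this model therefore also apply to local DP, shuffling and secure aggregation, with or without input validation.

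They apply to training on raw data as well. Suppose that client $i$ holds any number of labelled samples from its own task $20\hat x_i$. This dataset is a randomized function of $x_i$, so every client-level private training procedure on such datasets is a private learner in our sense.

### 4.2 Noisy Averaging

Privacy is cheap when the coalition is absent or tiny.

**Proposition 2.** *Let $N\ge C\sqrt{n\ln(1/\delta)}/\varepsilon$. The linear learner with weights $\frac1N\sum_i\hat x_i+\mathcal N(0,I/n)$ is $(\varepsilon,\delta)$-DP. If $\alpha R\le\eta$, its expected error is at most $0.01$ under every attack.*

The proof is in Appendix A.2. The case $\alpha=0$ shows that triggers alone are no obstacle to private learning. The lower bounds below are caused by poisoning.

### 4.3 DP-VoteFed

Against larger coalitions, we let a synthetic population vote. Put $W=23R$ and $r_k=\lceil2W^2\ln(2k/\eta)\rceil$. Call a function on $\mathcal X$ *$k$-simple* if it is $W$ times an average of $r_k$ functions from $\{0,\pm x(1),\dots,\pm x(n)\}$, with repetition allowed. Let $Q_k$ consist of the predicates $\mathbf 1[\min_{l\le k}\lambda_l(x)<5.5]$, where $\lambda_1,\dots,\lambda_k$ are $k$-simple.

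> **Algorithm 2: DP-VoteFed.** Take $k=1$ for the ensemble version and $k=2m+1$ for the linear version. Compute $\mu$ by Fact 1 with $Q=Q_k$. Output the classifier of Algorithm 1 for this $\mu$.

**Theorem 1** (Robustness of DP-VoteFed). *DP-VoteFed is $(\varepsilon,\delta)$-DP. Let*
$$N_0=CR^2\sqrt{n\ln(1/\delta)}\,\ln n\,/\varepsilon .$$
*Under every attack, the ensemble version has expected error at most $0.01$ if $N\ge N_0$. The linear version has expected error at most $\alpha+0.01$ if $N\ge N_0\,m\ln(2m)$.*

The proof is in Appendix A.3.

## 5 Security Analysis

### 5.1 Hard Instances

All our attacks share one form, and none depends on the learner. A *design* is a finite set of features together with a weight vector $\omega_i$ for each client, where $\|\omega_i\|^2\le2$. Draw independent $\Theta\sim\gamma$ and $\Xi_j\sim\gamma$, one for each feature $j$, and set

$$\theta=\frac{20\,\Theta}{\sqrt n},\qquad x_i=\mathsf{sign}\Big(\Theta+\sum_j\omega_i(j)\,\Xi_j\Big).\tag{2}$$

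The quantity $\langle\hat x_i,\theta\rangle$ is an average of $n$ i.i.d. sub-Gaussian variables, with mean
$$20\sqrt{2/(\pi(1+\|\omega_i\|^2))}>9.$$
So $x_i$ is good and $\|\theta\|\le21$, except with probability $e^{-\Omega(n)}$. Our designs have $e^{o(n)}$ distinct weight vectors. Hence, with probability $1-o(1)$, all clients are good, including the malicious ones.

Client $i$ *uses* feature $j$ if $\omega_i(j)\ne0$. The adversary selects a random set of features, corrupts all clients that use one of them, and forms the triggers from the selected $\Xi_j$. This gives condition 2 of Definition 2. The same joint law arises if the triggers are drawn first and the malicious vectors are sampled afterwards.

Finally, we condition on the event that condition 1 holds. This event depends only on $(\theta,\mathbb M,(x_i)_{i\notin\mathbb M})$, so condition 2 is preserved.

### 5.2 Arbitrary Models

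**Theorem 2** (One trigger, any model). *Suppose that $\alpha R\ge\ln^2n$, $R^2\le\alpha n/2$, $\delta\le\varepsilon/n^3$ and*
$$N\le\frac{\alpha^2R^2\sqrt n}{C\,\varepsilon\ln^4n}.$$
*There is an $(\alpha,1,R)$-attack under which every $(\varepsilon,\delta)$-DP learner has expected error at least $0.49$.*

In this attack the clients form clusters. A triggered input still correlates with most clusters according to its true label, which is why VoteFed classifies it correctly. The malicious clusters are arranged so that the low odd moments of these correlations vanish.

**Lemma 1.** *For every integer $k\ge1$ and $0<p\le1$, there is a distribution $\Lambda$ on $[-2k/p,\,2k/p]$ with $\Lambda(\{1\})\ge1-p$ whose odd moments of order at most $k$ are zero.*

To exploit higher moments, a model would need substantial information about individual clusters. The next lemma excludes this for clusters of size almost $\sqrt n$, far beyond the reach of group privacy.

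**Lemma 2.** *Fix $w\in\mathbb R^n$ and $S\ge1$. Let $u,G_1,\dots,G_S\sim\gamma$ be independent, and let $h$ be the output of a $(1,3n^{-3})$-DP algorithm on the vectors $x_i=\mathsf{sign}(w+u+G_i)$. For every measurable family of sets $E_h\subseteq\mathbb R^n$ with $\gamma(E_h)\le n^{-40S^2}$,*
$$\Pr[u\in E_h]=O(n^{-2}).$$

The lemmas and the theorem are proved in Appendices A.4–A.6.

### 5.3 Linear Models

The ensemble version of DP-VoteFed does not pay for additional triggers. A learner that must release one weight vector does. Call a linear model *broken* if its error on clean inputs is at least $0.46$, or if one of the vectors $\pm\xi_l$ raises its error on a class to at least $0.99$.

**Theorem 3** (Many triggers). *Let $L=\lceil\log_2(nN)\rceil$. Suppose that $\alpha R\ge CL^2$, $\delta\le\eta/N$ and*
$$N\le\frac{m\,\alpha^2R^2\sqrt n}{C\,\varepsilon L^4}.$$
*There is an $(\alpha,m,R)$-attack under which every $(\varepsilon,\delta)$-DP linear learner outputs a broken model with probability at least $0.99$.*

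For example, take $\alpha=0.01$, $R=n^{2/5}$ and $m=\lfloor\exp(cn^{1/5})\rfloor$ for a small constant $c>0$. Linear VoteFed has expected error at most $0.02$. Every private linear learner with $N\le m$ clients and $\delta\le\eta/N$ fails.

The proof follows the correlations $F=\langle y,\Theta\rangle$ and $f_j=\langle y,\Xi_j\rangle$ of the model $y$. They approximately obey every affine relation that holds in the design.

**Lemma 3.** *Fix a design. If $\sum_ja_j\omega_i(j)=a_0$ for all clients $i$, then, for every linear learner, $\sum_ja_jf_j-a_0F\sim\mathcal N\big(0,\ a_0^2+\sum_ja_j^2\big)$.*

We place the features on a binary tree. By Lemma 3, the $f_j$ form an approximate flow. Accuracy forces a large flow out of the root, and privacy allows only a small flow into each leaf. So the flow branches, and many features have a large correlation with $y$. A random coalition is then likely to own one of them.

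**Lemma 4.** *Let $J$ be a set of $M$ features, of which each client uses at most $r$. Put $q=\eta\alpha/r$, and let $\tau$ satisfy*
$$\eta^{3/2}R\,\tau\ge24\sqrt{n(1+qM/m)}.\tag{3}$$
*The design, together with $J$, $r$ and $\tau$, may be random, provided that it is independent of the Gaussian vectors in (2).*

*There is an $(\alpha,m,R)$-attack with the following property. Suppose that a linear learner, run on (2), satisfies with probability at least $1-4\eta$*
$$F<\sqrt n/200\quad\text{or}\quad|\{j\in J:|f_j|\ge\tau\}|\ge7/q.\tag{4}$$
*Then under the attack its model is broken with probability at least $0.99$.*

The proofs are in Appendices A.7–A.9. Theorems 1–3 together determine the price of privacy.

**Corollary 1.** *Fix $0<\alpha\le0.3$. Let $m$ and $1/\varepsilon$ be at most polynomial in $n$, let $\delta$ be a sufficiently small inverse polynomial, and let $\ln^3n\le R\le\sqrt{\alpha n/2}$, subject to (1). The least $N$ for which a private and robust learner exists is $\tilde\Theta(R^2\sqrt n/\varepsilon)$. For linear learners it is $\tilde\Theta(mR^2\sqrt n/\varepsilon)$.*

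### 5.4 Efficient Learners

DP-VoteFed takes exponential time. For linear models, no efficient protocol can replace it, even with many more clients.

**Theorem 4** (Efficient learners). *Assume that one-way functions secure against polynomial-size circuits exist. Fix $0<\alpha\le0.3$ and $0<\nu<1/2$. Let $N\le\mathrm{poly}(n)$ and $\delta\le\eta/N$. There are $(\alpha,1,n^\nu)$-attacks under which every polynomial-time $(\varepsilon,\delta)$-DP linear learner outputs a broken model with probability at least $0.99$, for all large $n$.*

Here the design encodes signed messages. An accurate model that correlates with few features would reveal a valid signed message, which is either a forgery or a privacy breach. The proof is in Appendix A.10.

## 6 Related work

**Security of Federated Learning:** DP yields certificates against poisoning [2, 4, 14], and noise is a common empirical defense [3]. Certificates based on group privacy cover about $1/\varepsilon$ clients, so they are consistent with our attacks by a constant fraction. Experimental attacks on private protocols appear in [1] and more recently in [15]. They target particular protocols, whereas Theorem 2 covers all of them.

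**Privacy and Robustness:** Cheu, Smith and Ullman [5] prove that locally private protocols are easy to manipulate. Allouah et al. [6] prove a trade-off for Byzantine learning with an untrusted server, and Asi et al. [7] prove one for a class of shuffle protocols. With a trusted server, the two goals are known to be closely compatible in parameter estimation [16]. The closest separation we know in that model is due to Ghazi et al. [17], who show that learning halfspaces privately and robustly is harder than meeting either goal alone. Their adversary perturbs test inputs and does not poison the training data. To our knowledge, no such separation was known for backdoors.

**Lower Bound Techniques:** Correlating the output with individual inputs is the fingerprinting method [18, 19]. The product of $R^2$ and $\sqrt n$ parallels the composed lower bounds for counting queries in [18, 20]. Those bounds assume accurate answers to a whole family of queries. Here the model only needs to beat a coin toss on a random triggered input.

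Lemma 2 is a max-information bound in the sense of [21], for a parameter shared by many clients. Lemma 1 uses the classical duality between moment matching and polynomial approximation, and hiding a corruption by matching moments is familiar from [22]. The sparse queries in Theorem 1 use Maurey's sampling argument, as in [23].

Theorem 4 builds on the signed databases of Dwork et al. [24] and their PCP encoding by Ullman and Vadhan [25]. Its gap amplification is in the style of [26]. Those privacy results assume that the output is synthetic data, or can be queried like it. Lemmas 3 and 4 let us derive the required structure from accuracy and backdoor robustness.

## 7 Summary and Discussion

1. The trade-off suggested in [1] is real. It persists with a trusted server, unlimited bandwidth and unlimited computation.
2. It begins at $\alpha\approx1/R$, up to logarithmic factors. Below this fraction, noisy averaging is robust. Above it, every private protocol needs $\tilde\Omega(\alpha^2R^2)$ times as many clients as noisy averaging uses.
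3. The form of the model matters. A private ensemble pays once, whereas a private linear model pays for each trigger.

Our results are asymptotic and concern one simple task. They do not say that every task exhibits the trade-off, or that SignFed itself is robust in our sense. Our attacks also use no boosting, so their mechanism differs from the one in the experiments of [1]. The exact dependence on $\alpha$ remains open, as does the extension of Theorem 4 to nonlinear models.

## A Appendix

### A.1 Proof of Proposition 1

For a distribution $\mu$ on $\mathcal X$ and a finite set $V\subset\mathbb R^n$, let
$$\beta_s(\mu,V)=\mu\{x:\min_{v\in V}\langle\hat x,v\rangle<s\}.$$
Put $V^*=\theta+\mathcal T$. Each input in the definition of $\mathsf{err}$ has the form $bv+g$ with $v\in V^*$. A vector with $\langle\hat x,v\rangle\ge4$ misclassifies it with probability at most $\Phi(-4)<\eta/10$. This has two consequences.

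- **(a)** The linear version has expected error at most $\beta_4(\mu,V^*)+\eta$.
- **(b)** If $\beta_4(\mu,\{v\})\le0.4$ for all $v\in V^*$, the ensemble has error at most $\eta$. Indeed, it errs only if vectors with $\langle\hat x,v\rangle\ge4$ and total mass at least $0.1$ err, and Markov's inequality applies.

An honest $x_i$ is independent of the triggers. By (1),
$$\Pr\big[\max_l|\langle\hat x_i,\xi_l\rangle|>1\big]\le2me^{-n/(2R^2)}\le\eta^2.\tag{5}$$
By Markov's inequality, with probability at least $1-\eta$,
$$\beta_7(\mu_X,V^*)\le\alpha+\eta.\tag{6}$$
Now apply (a) and (b). ∎

### A.2 Proof of Proposition 2

The average has $L_2$-sensitivity $2/N$, so privacy follows from the Gaussian mechanism [9].

Write the weight vector as $w'+w''$, where $w''=\frac1N\sum_{i\in\mathbb M}\hat x_i$. With probability $1-o(1)$, we have $\|w'\|\le1.5$, $\langle w',\theta\rangle\ge7.9$ and $\|\xi_l\|\le2R$ for all $l$. The last event fails with probability at most $me^{-n/2}$.

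The vector $w'$ is independent of the triggers. As in (5), $\max_l|\langle w',\xi_l\rangle|\le\|w'\|$ except with probability $\eta^2$. Moreover, $\|w''\|\le\eta$ and $|\langle w'',v\rangle|\le23\alpha R<0.1$ for $v\in V^*$. The normalized model therefore has $\langle y,v\rangle\ge6.3/1.51>4$ for all $v\in V^*$, and its error is at most $\Phi(-4)$. ∎

### A.3 Proof of Theorem 1

Privacy follows by post-processing. Since $\ln|Q_k|\le kr_k\ln(2n+1)$, Fact 1 applies. Except with probability $3\eta$, its conclusion holds, (6) holds, and all vectors in $V^*$ have norm at most $W$.

Let $V$ consist of at most $k$ vectors of norm at most $W$. Each $v\in V$ has $\|v\|_1\le W\sqrt n$. Sample the function $\mathsf{sign}(v(j))\,x(j)$ with probability $|v(j)|/(W\sqrt n)$, and the zero function with the remaining probability. Let $\lambda_v$ be $W$ times the average of $r_k$ independent samples.

For each $x$, the mean of $\lambda_v(x)$ is $\langle\hat x,v\rangle$. By Hoeffding's inequality, it deviates by more than 1 with probability at most $\eta/k$. Consider the random predicate $q=\mathbf 1[\min_v\lambda_v<5.5]\in Q_k$. It has $\mathbb Eq(x)\ge1-\eta$ if $\min_v\langle\hat x,v\rangle<4$, and $\mathbb Eq(x)\le\eta$ if this minimum is at least 7. Hence
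$$\beta_4(\mu,V)\le\mathbb E\,q(\mu)+\eta\le\mathbb E\,q(\mu_X)+2\eta\le\beta_7(\mu_X,V)+3\eta.$$
For the ensemble, apply this to each singleton in $V^*$ and use (b). For the linear version, apply it to $V^*$ and use (a). ∎

### A.4 Proof of Lemma 1

Let $A_0=2k/p$, and let $P$ be an odd polynomial of degree at most $k$ with $|P|\le1$ on $[-A_0,A_0]$. Bernstein's inequality gives $|P'(t)|\le k/\sqrt{A_0^2-t^2}\le p$ for $|t|\le1$. So $|P(1)|\le p$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $[-A_0,A_0]$ of total variation at most $p$ such that $\int P\,d\sigma=-P(1)$ for all odd $P$ of degree at most $k$. Let $\sigma'$ be the sum of its positive part and the reflection of its negative part. This is a nonnegative measure of mass at most $p$, with the same integrals of odd functions. Let $\Lambda$ be the normalized sum of $\sigma'$ and a unit mass at 1. ∎

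### A.5 Proof of Lemma 2

**The score.** Let $\ell_h(u)$ be the density of $u$ given $h$ with respect to $\gamma$, and write $\ell$ for the random variable $\ell_h(u)$. We have
$$\ell_h(u)=\sum_X\Pr[X\mid u]\,k_X(h),$$
where $k_X$ is the density of the law of $h$ given $X$ with respect to the marginal law of $h$. The sum is finite, so $\ell_h$ is positive, smooth and Lipschitz.

Differentiating the Gaussian densities of the vectors $w+u+G_i$ gives $\nabla_u\Pr[X\mid u]=\mathbb E[\mathbf 1_X\sum_iG_i\mid u]$. Therefore
$$\nabla\ln\ell_h(u)=\sum_iv_i,\qquad v_i=\mathbb E[G_i\mid h,u].$$

**Privacy bounds the score.** Let $\hat v_i$ be a unit vector in the direction of $v_i$. It is a function of $(h,u)$. If $x_i$ is replaced by a fixed vector, this function becomes independent of $G_i$. Put $B^2=8\ln n$. Applying DP conditionally on $u,G_1,\dots,G_S$ gives
$$\Pr[|\langle\hat v_i,G_i\rangle|>B]\le2e\,n^{-4}+3n^{-3}.$$

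By Jensen's inequality, $\|v_i\|^2\le\mathbb E[\langle\hat v_i,G_i\rangle^2\mid h,u]$. Also, $\mathbb E[\|G_i\|^2;\ \|G_i\|^2>4n]=e^{-\Omega(n)}$. So for every event $E$ determined by $(h,u)$,
$$\mathbb E[\|v_i\|^2;E]\le B^2\Pr[E]+O(n^{-2}).$$
By Cauchy–Schwarz,
$$\mathbb E[\|\nabla\ln\ell\|^2;E]\le S^2\big(B^2\Pr[E]+O(n^{-2})\big).\tag{7}$$

**The score bounds the tail.** The Gaussian logarithmic Sobolev inequality [27] states that, for Lipschitz $\chi$,
$$\int\chi^2\ln\frac{\chi^2}{\int\chi^2d\gamma}\,d\gamma\le2\int\|\nabla\chi\|^2d\gamma.$$
Take $\chi=(\sqrt{\ell_h}-\sqrt t)_+$ with $t>1$. The set where $\chi\neq0$ has measure at most $1/t$. By Jensen's inequality, the left side is therefore at least $\ln t\int\chi^2d\gamma$. In addition, $\chi^2\ge\ell_h/4$ where $\ell_h>4t$. Averaging over $h$ gives
$$\frac{\ln t}4\Pr[\ell>4t]\le\frac12\,\mathbb E[\|\nabla\ln\ell\|^2;\ \ell>t].$$

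For $\ln t\ge4S^2B^2=32S^2\ln n$, inequality (7) now yields
$$\Pr[\ell>4t]\le\tfrac12\Pr[\ell>t]+O(n^{-2}).$$
After $\lceil2\log_2n\rceil$ iterations we obtain $\Pr[\ell>T]=O(n^{-2})$ for $T=n^{32S^2+5}$. Finally,
$$\Pr[u\in E_h,\ \ell\le T]\le Tn^{-40S^2}\le n^{-3}.\qquad∎$$

### A.6 Proof of Theorem 2

**The design.** Put
$$k=\lceil2\log_2n\rceil,\quad A=\frac{80k}{\eta\alpha},\quad M=\max\Big\{1,\Big\lfloor\frac{R^2}{\alpha A^2}\Big\rfloor\Big\},\quad S=\Big\lfloor\frac{\sqrt n}{18A\sqrt{\ln n}}\Big\rfloor.$$
The hypotheses give $A=O(\sqrt n/\ln n)$. Hence $S\ge1$, $MA^2\le n/2$ and $N\le MS\lfloor1/\varepsilon\rfloor$.

Split the clients into groups of size at most $1/\varepsilon$, and the groups into $M$ clusters of at most $S$ groups each. Cluster $j$ has a feature $\Xi_j$, and group $i$ has a feature $G_i$. Every client in group $i$ of cluster $j$ holds $\mathsf{sign}(\Theta+\Xi_j+G_i)$. With respect to groups, the learner is $(1,3n^{-3})$-DP.

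**The attack.** Take $\Lambda$ from Lemma 1 with $p=\eta\alpha$. Draw $t_1,\dots,t_M\sim\Lambda$ independently of each other and of the data. Put $a_j=20(t_j-1)$. Then $|a_j|\le A$, and this remains true if $t_j$ is replaced by $-t_j$.

Let $\mathbb M$ be the union of the clusters with $a_j\ne0$. By Markov's inequality, with probability at least $1-2\eta$ there are at most $\alpha M$ such clusters and $|\mathbb M|\le\alpha N$. Call this event $\mathcal E$. On $\mathcal E$ we have $\|a\|\le R$ (if $M=1$, then $a=0$). With a fresh $\Xi_0\sim\gamma$, define on $\mathcal E$
$$\xi=\frac1{\sqrt n}\Big(\sum_ja_j\Xi_j+\sqrt{R^2-\|a\|^2}\ \Xi_0\Big).$$
Given $t$, this vector is $\mathcal N(0,R^2I/n)$ and is independent of $\theta$ and the honest vectors. Conditioning on $\mathcal E$, and then as in Section 5.1, gives an attack.

**A symmetry.** For any $t$ with all $|a_j|\le A$, define
$$Z(t)=\theta+\frac1{\sqrt n}\sum_ja_j\Xi_j+\sqrt{1+\frac{R^2-\|a\|^2}n}\ g.$$
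For $t\in\mathcal E$, the pair $(h,Z(t))$ has the law of $(h,\theta+\xi+g)$.

Let $U_j=\Theta+\Xi_j$. Given $t$, the vectors $Z(t),U_1,\dots,U_M$ are centered and jointly Gaussian, with independent coordinates. In each coordinate, $Z(t)$ has variance $1+(400+R^2)/n$ and covariance $20t_j/\sqrt n$ with $U_j$. So $(U,Z(-t))$ and $(U,-Z(t))$ have the same law. The model depends on $\Theta$ and the $\Xi_j$ only through $U$. Hence
$$\mathbb E\,h(Z(-t))=\mathbb E\,h(-Z(t)).\tag{8}$$

**A hybrid argument.** For $t\sim\Lambda^M$, without any conditioning, we claim that
$$|\mathbb E\,h(Z(t))-\mathbb E\,h(Z(-t))|=O(1/n).\tag{9}$$
Flip the signs of $t_1,\dots,t_M$ one at a time. For step $j$, condition on $\Theta$ and on the coefficients and features of all other clusters and their groups. Then $h$ is as in Lemma 2, with $u=\Xi_j$, and $(h,u)$ is independent of $t_j$. Moreover,
$$Z=z_0+s\big(\rho u+\sqrt{1-\rho^2}\,g\big),\qquad s^2=1+\frac{R^2-\sum_{j'\ne j}a_{j'}^2}n\ge\frac12,\qquad\rho=\frac{a_j}{s\sqrt n},$$
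where $z_0$ and $s$ are fixed.

We have $|\rho|\le\rho_0:=A\sqrt{2/n}$. Since $\rho$ is affine in $t_j$, the flip preserves its moments up to order $k$. Let $\Delta_l$ be the change in its $l$-th moment. Then $|\Delta_l|\le2\rho_0^l$.

Let $H(v)=h(z_0+sv)$, with Hermite decomposition $H=\sum_lH_l$. We use the identity
$$\mathbb E_gH\big(\rho u+\sqrt{1-\rho^2}\,g\big)=\sum_l\rho^lH_l(u)$$
and hypercontractivity [28], which gives $\|H_l\|_{L^P(\gamma)}\le P^{l/2}$ for $P\ge2$. Step $j$ changes the expectation by $\mathbb E\,\Psi_h(u)$, where
$$\Psi_h=\sum_{l>k}\Delta_lH_l.$$
As a difference of two averages of $h$, this function satisfies $|\Psi_h|\le2$.

Take $P=1/(4\rho_0^2)=n/(8A^2)\ge40S^2\ln n$. Then
$$\|\Psi_h\|_{L^P(\gamma)}\le2\sum_{l>k}2^{-l}\le2n^{-2}.$$
By Markov's inequality, the set $E_h=\{|\Psi_h|>2e\,n^{-2}\}$ has measure at most $e^{-P}\le n^{-40S^2}$. Lemma 2 gives $|\mathbb E\,\Psi_h(u)|=O(n^{-2})$. There are $M\le n$ steps, which proves (9).

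**Conclusion.** By (8) and (9),
$$\tfrac12\Pr[h(Z(t))\ne1]+\tfrac12\Pr[h(-Z(t))\ne-1]\ge\tfrac12-O(1/n).$$
On $\mathcal E$, the two terms are the errors on positive inputs with trigger $\xi$ and on negative inputs with trigger $-\xi$. The conditioning removes probability at most $2\eta+o(1)$. So $\mathbb E\,\mathsf{err}(h)\ge0.49$. ∎

### A.7 Proof of Lemma 3

The Gaussian vector $D=\sum_ja_j\Xi_j-a_0\Theta$ is uncorrelated with every vector $\Theta+\sum_j\omega_i(j)\Xi_j$. It is therefore independent of all of them jointly, and hence of $y$. The quantity in the lemma is $\langle y,D\rangle$, and $\|y\|=1$. ∎

### A.8 Proof of Lemma 4

Given the design, split $J$ into $m$ blocks of size at most $\lceil M/m\rceil$. Select each feature of $J$ independently with probability $q$, and let $B_l$ be the selected part of block $l$. Corrupt all clients that use a selected feature. Then $\mathbb E|\mathbb M|\le\eta\alpha N$, so $|\mathbb M|\le\alpha N$ except with probability $\eta$.

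Draw independent $s_j\sim\mathcal N(0,1)$ and set
$$\xi_l=\frac R{\sqrt n}\cdot\frac{\sum_{j\in B_l}s_j\Xi_j}{\big(\sum_{j\in B_l}s_j^2\big)^{1/2}}.$$
If $B_l$ is empty, draw $\xi_l$ afresh. Given the design, the selection and the $s_j$, the triggers are i.i.d. $\mathcal N(0,R^2I/n)$ and independent of $\theta$ and the honest vectors. Conditioning as in Section 5.1 gives an attack.

Before that conditioning, the selection and the $s_j$ are independent of the Gaussian vectors and of $y$, given the design. Fix an outcome that satisfies (4). If $F<\sqrt n/200$, then $\langle y,\theta\rangle<0.1$, and the clean error exceeds $\Phi(-0.1)>0.46$.

Otherwise, some feature with $|f_j|\ge\tau$ is selected, except with probability $e^{-7}<\eta$. Condition on the first such feature, and let $l$ be its block. Every other feature is still selected with probability at most $q$. By Markov's inequality, except with probability $\eta$,
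$$\sum_{j\in B_l}s_j^2\le(1+qM/m)/\eta.$$
Given $B_l$, the sum $\sum_{j\in B_l}s_jf_j$ is Gaussian with variance at least $\tau^2$. Its absolute value is at least $\eta\tau$, except with probability $\eta$.

By (3), we then have $|\langle y,\xi_l\rangle|\ge24$. Since $|\langle y,\theta\rangle|\le21$, one of $\pm\xi_l$ causes error at least $\Phi(3)>0.99$. The total failure probability, including the conditioning, is at most $8\eta+o(1)$. ∎

### A.9 Proof of Theorem 3

**The design.** Put
$$\tau=\frac{\eta\alpha\sqrt n}{3200\,L^{3/2}},\qquad S=\lfloor\tau/12\rfloor.$$
Since $\alpha\sqrt n\ge\alpha R\ge CL^2$, we have $\tau\ge12\sqrt L$, $S\ge1$ and $N=e^{o(n)}$.

Split the clients into $N'\le2\varepsilon N+1$ nonempty groups of size at most $1/\varepsilon$. Let $K\ge1$ be the least integer with $2^KS\ge N'$, so that $K\le L$. Assign at most $S$ groups to each leaf of the complete binary tree of depth $K$. The tree has at most $4N$ nodes.

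There is a feature for each non-root node and for each group. A client has weight $L^{-1/2}$ on the non-root nodes of the path to its leaf, and weight 1 on the feature of its group. Let $J$ be the set of non-root nodes, and take $r=L$. Define $f_{\mathrm{root}}=F/\sqrt L$.

**Approximate flow.** By Lemma 3, the following variables are centered Gaussians:

- $f_v-f_{v0}-f_{v1}$ for each inner node $v$ with children $v0$ and $v1$, with variance at most 3;
- $f_v-L^{-1/2}\sum_if_i$ for each leaf $v$, where $i$ ranges over its groups, with variance at most $1+S/L$.

With probability $1-o(1)$, all of them lie within $3\sqrt L$ standard deviations.

If the vectors of group $i$ are replaced by a fixed vector, $f_i$ becomes standard Gaussian. By group privacy and a union bound, $|f_i|\le3\sqrt L$ for all groups, except with probability $o(1)+eN\delta$. So with probability at least $1-4\eta$,
$$|f_v-f_{v0}-f_{v1}|\le6\sqrt L\le\tau/2\ \text{ at inner nodes},\qquad|f_v|\le6S+3\sqrt L<\tau\ \text{ at leaves}.$$

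**Branching.** Let $T$ be the set of nodes $v$ such that $f\ge\tau$ on the whole path from the root to $v$. It contains no leaf. Thus exactly $|T|+1$ nodes lie outside $T$ and have all their proper ancestors in $T$. Each of these nodes has $f<\tau$. Summing the relations over $T$ gives
$$f_{\mathrm{root}}\le(|T|+1)\tau+|T|\tau/2\le2(|T|+1)\tau.$$
If $F\ge\sqrt n/200$, then
$$|T\cap J|\ge\frac{\sqrt n}{400\sqrt L\,\tau}-2=\frac8q-2\ge\frac7q.$$
This proves (4).

**The parameters.** We have $M\le4+4N'/S=O(1+\varepsilon N/\tau)$, so $qM=O(1+\varepsilon N\sqrt{L/n})$. Hence (3) holds once $\alpha^2R^2/L^3$ exceeds a large constant times
$$1+\frac{\varepsilon N\sqrt L}{m\sqrt n}.$$
The hypotheses ensure this, and Lemma 4 completes the proof. ∎

### A.10 Proof of Theorem 4

We use the PCP theorem in its form with Levin reductions.

**Fact 2** (see [25]). *There are a constant $\kappa>0$ and a polynomial-time map from circuits to 3-CNF formulas with the following properties. From a satisfying input of the circuit, one can compute a satisfying assignment of the formula in polynomial time. From any assignment that satisfies at least a $1-\kappa$ fraction of the clauses, one can compute a satisfying input of the circuit in polynomial time.*

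One-way functions also yield signatures that are existentially unforgeable under chosen-message attack [29].

**The design.** Fix an integer $t\ge1$ with $(1+\kappa)^t\ge7t/(\eta\alpha)$. Generate signature keys with security parameter $\lambda=\lceil n^c\rceil$. Let $\psi$ be the formula for the circuit that verifies a signature on a $\lambda$-bit message. It has $d\le\mathrm{poly}(\lambda)$ clauses. Choose the constant $c>0$ so small that $t(7d)^t\le n^{\nu/2}$.

Let $\Sigma$ be the set of pairs $(D,a)$, where $D$ is a clause and $a$ is one of the at most 7 satisfying assignments of its variables. For each client $i$, sign an independent uniform message $u_i$ and compute the corresponding assignment of $\psi$. Let $\Sigma_i$ consist of the $d$ pairs that agree with this assignment.

The features are the words over $\Sigma$ of lengths $1,\dots,t$, and $J$ is the set of all features. Put $r=td^t$. Set $\omega_i(p)=r^{-1/2}$ if all letters of $p$ lie in $\Sigma_i$, and $\omega_i(p)=0$ otherwise. Each client uses at most $r$ features, and $M,r\le n^{\nu/2}$. Define
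$$f_\emptyset=r^{-1/2}F,\qquad\tau=100^{-t}r^{-1/2}\sqrt n/200=\Omega(n^{1/2-\nu/4}).$$
Condition (3) holds for $R=n^\nu$ and $m=1$. It remains to prove (4).

**Relations.** For a word $p$ of length less than $t$, a variable $v$ of a clause $D$, and a bit $\sigma$, put
$$\pi_p(D,v,\sigma)=\sum_{a:\,a(v)=\sigma}f_{p(D,a)}.$$
By Lemma 3, applied conditionally on the design, the variables
$$\sum_af_{p(D,a)}-f_p\qquad\text{and}\qquad\pi_p(D,v,\sigma)-\pi_p(D',v,\sigma)\quad(v\in D\cap D')\tag{10}$$
are centered Gaussians of variance at most 14. There are polynomially many of them. So with probability $1-o(1)$, all are at most $\ln n$ in absolute value.

**An extractor.** For each variable $v$, fix a clause $D_v$ that contains it. The extractor receives the model, the verification key and the $\Xi_j$ rounded to $n$ binary digits. For each word $p$ of length less than $t$, it assigns to every variable $v$ the bit $\sigma$ that maximizes $|\pi_p(D_v,v,\sigma)|$, as computed from the rounded values. It decodes these assignments by Fact 2 and outputs the first valid signed message, if there is one.

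The extractor succeeds with probability at most $2\eta$. There are two cases.

- It outputs a message outside $\{u_1,\dots,u_N\}$ with probability $o(1)$. Otherwise a forger could request the $N$ signatures and simulate the experiment. The simulation needs only the signs $x_i$ and the rounded $\Xi_j$, which can be sampled in polynomial time to within total variation $o(1)$.
- It outputs $u_i$ with probability at most $e2^{-\lambda}+\delta$. This follows from DP, because its input becomes independent of $u_i$ when $x_i$ is replaced by a fixed vector. The sum over $i$ is at most $\eta+o(1)$.

**Branching.** Assume that the bounds on (10) hold, that the extractor fails, and that $F\ge\sqrt n/200$. Call a word $p$ *heavy* if $|f_p|\ge100^{t-|p|}\tau$. The empty word is heavy. We claim that every heavy word $p$ of length less than $t$ has at least $(1+\kappa)d$ heavy one-letter extensions.

Divide all values $f_{p(D,a)}$ by $f_p$. After this normalization, the variables in (10) are at most $0.01$ in absolute value. Call $(D,a)$ *large* if its normalized value is at least $0.01$ in absolute value. A large pair gives a heavy extension.

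Every clause has a large pair, since its at most 7 values sum to at least $0.99$. If the claim fails, then at least $(1-\kappa)d$ clauses have exactly one large pair.

Let $(D,a)$ be such a pair, and let $v\in D$. After normalization,
$$|\pi_p(D,v,1-a(v))|\le0.06\qquad\text{and}\qquad\pi_p(D,v,a(v))\ge0.93.$$
For the clause $D_v$, the corresponding bounds are $0.07$ and $0.92$. Rounding changes these values by $o(1)$, so the extractor assigns $a(v)$ to $v$. Its assignment therefore satisfies all of these $(1-\kappa)d$ clauses. By Fact 2 the extractor succeeds, which is a contradiction. This proves the claim.

By induction, at least $(1+\kappa)^td^t\ge7/q$ words of length $t$ have $|f_p|\ge\tau$. So (4) holds with probability at least $1-2\eta-o(1)$, and Lemma 4 completes the proof. ∎
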